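# What a Heuristic Is Worth: The Minimax Bias-Variance Trade-off of Heuristic-Guided Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a heuristic value function can accelerate reinforcement learning (RL) over a finite policy class $\Pi$ in a state space of arbitrary size. Cheng, Kolobov and Swaminathan decomposed the loss of a heuristic-guided agent into a bias and a short-horizon regret, without bounding the regret. We extend their decomposition to horizons chosen during the episode, bound both terms, and prove a matching lower bound for all learners. Suppose that there are $A$ actions, that the discount is $\gamma\ge 0.9$, that $\Pi$ contains an optimal policy, and that the error of the heuristic has span $\Delta$. When $|\Pi|$ is at least polynomial in $A$ and in the number $n$ of episodes, the minimax loss is, up to universal constants,

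$$\min_{L\ge1}\left\{\frac{\gamma^L\Delta}{1-\gamma^L}+\frac1{1-\gamma}\sqrt{\frac{(\gamma A)^L\log|\Pi|}{n}}\right\},$$

capped at $1/(1-\gamma)$. The constant on the bias is asymptotically sharp, which identifies the exponent of the sample complexity. For budgets that are at most exponential in the horizon, the same rate is attained without knowing $\Delta$.

## 1 Introduction

Long horizons make RL expensive, especially when states are too numerous to be revisited. Even when an optimal policy is known to lie in a finite class, the number of episodes needed to find it can be exponential in the horizon $H=1/(1-\gamma)$ [1, 2, 3].

One remedy is to give the agent a *heuristic* $h$, which is a guess of the optimal value function $V^*$. The agent then optimizes a few steps of reward and lets $h$ account for the rest. Cheng, Kolobov and Swaminathan [4] study this idea in their HuRL framework, which replaces the reward and discount by

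$$\widetilde r(s,a)=r(s,a)+(1-\lambda)\gamma\,\mathbb E_{s'|s,a}[h(s')],\qquad \widetilde\gamma=\lambda\gamma. \tag{1}$$

Their main theorem [4, Theorem 4.1] writes the loss of a policy as a regret in the reshaped problem plus a bias. They bound the bias by $(1-\lambda\gamma)^2H^2\Delta/2$, where $\Delta$ is the span of $h-V^*$.

That theorem is an identity, so it does not say how small the two terms can be made together from $n$ episodes. It also does not say whether another use of $h$ would do better than shortening the horizon. The closest other results bound the bias of an exactly solved short-horizon problem [5, 6], or give finite-sample upper bounds that grow with the number of states [7, 8].

In this paper we answer both questions for finite policy classes. Define

$$b_L=\frac{\gamma^L\Delta}{1-\gamma^L},\qquad v_L=H\sqrt{\frac{(\gamma A)^L\log|\Pi|}{n}}. \tag{2}$$

We show that the minimax loss is of order $\min\{H,\min_L(b_L+v_L)\}$. Thus horizon-based regularization is, in the worst case, an optimal way to use a heuristic. We also show that reaching accuracy $\epsilon$ takes

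$$\frac{(\gamma A)^LH^2\log|\Pi|}{\epsilon^2}\ \text{ episodes},\qquad L=\left\lfloor\frac{\log(1+\Delta/\epsilon)}{\log(1/\gamma)}\right\rfloor,$$

up to factors polynomial in $A$ and $L$. For $\Delta\ll\epsilon$ this horizon is about $H\Delta/\epsilon$. The bias bound of [4] requires the longer horizon $H\sqrt{\Delta/(2\epsilon)}$. To our knowledge, these are the first matching bounds for this problem.

The upper bound comes from a new algorithm that follows a sampled policy only while enough of the class agrees with it, and then bootstraps from $h$. Its variance is controlled by the fluctuations of $V^*$ along its own trajectory. Their squares sum to $O(H^2)$ in expectation over a whole episode, however often the algorithm bootstraps. The lower bound uses a chain of overlapping combination locks that hides an error of $\Delta$ every $L-1$ steps.

## 2 Preliminaries

### 2.1 Notation

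Let $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma)$ be a Markov decision process (MDP) with countable $\mathcal S$, $A=|\mathcal A|\ge2$ actions, rewards in $[0,1]$ and initial distribution $d_0$. We assume $\gamma\in[0.9,1)$ throughout.

An *episode* starts at $s_0\sim d_0$. After each action it moves to a terminal state $\bot$ with probability $1-\gamma$, and otherwise it follows $P$. All value functions and heuristics are set to zero at $\bot$. The total reward $G$ of an episode run with a policy $\pi$ then has mean $V^\pi(d_0)$. The *loss* of $\pi$ is $V^*(d_0)-V^\pi(d_0)$.

We write $d_t^\pi$ for the state distribution at time $t$ without termination, $d^\pi=(1-\gamma)\sum_t\gamma^td^\pi_t$, and $f(d)=\mathbb E_{s\sim d}f(s)$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal constants. We put $x_\pm=\max\{\pm x,0\}$ and $b_0=\infty$.

### 2.2 Setup: Policy Learning with a Heuristic

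The learner is given two things:

- a class $\Pi$ of $K\ge2$ deterministic stationary policies, containing a policy $\pi^*$ that is optimal at every state;
- a heuristic $h$ with $\sup_{\mathcal S}(h-V^*)-\inf_{\mathcal S}(h-V^*)\le\Delta$.

The second condition says that $\inf_b\|h+b-V^*\|_\infty\le\Delta/2$, which is the error measure of [4]. We take $\Delta\le H$, since the zero heuristic already achieves this. The *offset* $\beta(h)=\inf_{\mathcal S}(h-V^*)$ is unknown.

After $n$ episodes the learner returns a policy $\hat\pi$, which may be randomized and history-dependent. For fixed $A,\gamma,K$, the minimax loss is

$$\mathcal R_n(\Delta)=\sup_{\mathcal S,\Pi,h}\ \inf_{\text{learner}}\ \sup_{\mathcal M,d_0}\ \mathbb E\big[V^*(d_0)-V^{\hat\pi}(d_0)\big],$$

where the inner supremum is over MDPs satisfying the two conditions.

## 3 Heuristic-Guided Exponential Weights

Our algorithm, HEW, splits each episode into *blocks* of at most $L$ steps. It treats each block as one round of a bandit problem with expert advice [9].

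### 3.1 Algorithm

For $\kappa\in(0,1]$ and $l=1,\dots,L$, define the thresholds $\theta_l=\frac{\kappa}{10}A^{-l}(2/3)^{L-l}$.

**Algorithm 1 (HEW).** *Input:* $\Pi,h,L,\kappa$, a step size $\eta$, and a number of episodes $m$.

Let $w$ be uniform on $\Pi$. In each episode, repeat the following block until the state is $\bot$.

1. Draw $\tilde\pi\sim w$ and set $\Pi_0=\Pi$.
2. For $l=1,\dots,L$, at the current state $s$:
   - Set $\Pi_l=\{\pi\in\Pi_{l-1}:\pi(s)=\tilde\pi(s)\}$ and $p_l=w(\Pi_l)$.
   - If $p_l<\theta_l$, go to step 3 without acting.
   - Play $\tilde\pi(s)$, observe $r$ and $s'$, and set $\delta_l=r+h(s')-h(s)$. If $s'=\bot$, go to step 3.
3. Let $\tau\ge0$ be the number of actions played in the block. Set
$$Y(\pi)=\sum_{l=1}^{\tau}\frac{\mathbf 1\{\pi\in\Pi_l\}}{p_l}\,\delta_l,\qquad w(\pi)\leftarrow\frac{w(\pi)e^{\eta Y(\pi)}}{\langle w,e^{\eta Y}\rangle}.$$

*Output:* choose one of the $m$ episodes uniformly, and return the policy that runs this loop starting from the weights held at the beginning of that episode.

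The expected loss of the output equals the expected average loss of the $m$ training episodes.

### 3.2 HEW as Adaptive Horizon Regularization

The reshaping (1) amounts to ending a block after each step with a fixed probability $1-\lambda$. In HEW this probability depends on the data: before depth $L$, a block ends when the sampled policy is about to leave all but a small part of the class.

This rule keeps the importance weights bounded without forced exploration. Forced exploration would be costly, since one bad action can lose order $H$. Early cuts increase the expected number of bootstraps by a factor of at most $1+\kappa$.

There is one complication. Different policies are cut at different depths, so HEW is sensitive to the offset of $h$. We estimate the offset with a short sequence of preliminary runs (Appendix A.3).

### 3.3 A Toy Example

Consider a lock that is opened by one sequence of $L\ge2$ actions and then pays $\Delta$. A heuristic with error $\Delta$ can give the same value to a correct and an incorrect prefix, so it offers no help in opening the lock.

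Now chain such locks, with the last action of each serving as the first action of the next. At any state at most one lock is partly entered, so the error of the heuristic is still $\Delta$. An agent that opens none of the locks loses $\sum_{k\ge1}\gamma^{k(L-1)}\Delta=b_{L-1}$. Our lower bound adds noise to the payments, so that the agent must pay either this bias or the variance $v_L$.

## 4 Theoretical Analysis

We state the minimax theorem first, then the two results behind its upper bound, and finally its consequences. Proofs are in Appendix A.

### 4.1 Main Result: The Minimax Trade-off

**Theorem 4.1.** *Let $n,L\ge1$ and $\kappa\in(0,1]$, and let $b_L,v_L$ be as in (2).*

1. *A learner built from HEW achieves*
$$\mathcal R_n(\Delta)\le(1+\kappa)\,b_L+\frac C\kappa\,v_L .$$
2. *If $K\ge(4/\kappa)^8A^{4L}$, then*
$$\mathcal R_n(\Delta)\ge\Big(1-\tfrac32A^{-L}-\kappa\Big)\min\Big\{b_{L-1},\ \frac{\sqrt\kappa}{24}v_L,\ \frac{\gamma^LH}{8}\Big\}.$$
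3. *If $K\ge2^{40}A^4n^5$, then*
$$\mathcal R_n(\Delta)\asymp\Psi_n(\Delta):=\min\Big\{H,\ \min_{l\ge1}(b_l+v_l)\Big\}.$$

No logarithmic factors are hidden, and nothing depends on $|\mathcal S|$. The condition in part 3 asks only that $\log K$ exceed a constant multiple of $\log(An)$. Some condition of this kind is needed, because a small class can be learned by evaluating each of its policies.

### 4.2 Performance Decomposition for Arbitrary Horizons

Suppose an agent splits an episode into $B$ blocks at random times $0=T_0\le T_1\le\dots\le T_B$. Each block starts at a nonterminal state, and $T_B$ is the termination time. Let $N=\mathbb EB<\infty$, and define the return of block $k$ as

$$y_k=\sum_{T_k\le t<T_{k+1}}r_t+h(s_{T_{k+1}}).$$

**Proposition 4.2.** *For any uniformly bounded random benchmarks $u_k$, the agent's loss equals $\mathrm{Regret}+\mathrm{Bias}$, where*

$$\mathrm{Regret}=\mathbb E\sum_{k=0}^{B-1}(u_k-y_k),\qquad \mathrm{Bias}=\mathbb E\Big[V^*(s_0)-u_0+\sum_{k=1}^{B-1}\big(h(s_{T_k})-u_k\big)\Big].$$

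*Let $\beta=\beta(h)$. If $u_k\ge V^*(s_{T_k})+\omega\beta$ for all $k$ and some constant $\omega$, then*

$$\mathrm{Bias}\le(N-1)\Delta+\beta\big(N(1-\omega)-1\big). \tag{3}$$

*For a stationary policy, independent cuts with probability $1-\lambda$, and $u_k$ equal to the optimal value $\widetilde V^*(s_{T_k})$ of (1), the two terms are those of [4, Theorem 4.1]. In that case $\mathrm{Bias}\le\gamma(1-\lambda)H\Delta$.*

Each bootstrap therefore costs at most $\Delta$. With $x=\gamma(1-\lambda)H$, the last bound is $x\Delta$, whereas the bound in [4] is $(1+x)^2\Delta/2$. The feature needed for HEW is that the benchmark may stop at a different time from the agent.

### 4.3 Regret and Bias of HEW

**Proposition 4.3.** *Suppose $|h|\le4H$ and $b_L\le H$, and let $\beta=\beta(h)$. Run HEW with*

$$\eta=\min\Big\{\frac{\kappa}{360HA^L},\ \sqrt{\frac{\kappa\log K}{mH^2(\gamma A)^L}}\Big\}.$$

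*Then its expected loss is at most*

$$\underbrace{(1+\kappa)b_L+\kappa\gamma^L\beta_++\beta_-}_{\text{bias}}\ +\ \underbrace{CH\Big(\sqrt{\frac{(\gamma A)^L\log K}{\kappa m}}+\frac{A^L\log K}{\kappa m}\Big)}_{\text{regret}}.$$

An optimistic offset costs only a $\kappa$ fraction of its size. The returns of an optimistic run therefore reveal the offset up to a small relative error, and this lets us remove it.

### 4.4 The Effective Horizon and Unknown Heuristic Quality

A constant factor in the bias would become a constant factor in the *exponent* of the sample complexity. The constants $1+\kappa$ and $1-\frac32A^{-L}-\kappa$ in Theorem 4.1 avoid this loss.

**Corollary 4.4.** *Let $\epsilon>0$ satisfy $\epsilon+\Delta\le H/16$. Suppose that $L=\lfloor\log(1+\Delta/\epsilon)/\log(1/\gamma)\rfloor\ge2$ and $K\ge(32L)^8A^{4L}$. The least $n$ with $\mathcal R_n(\Delta)\le\epsilon$ satisfies*

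$$\frac cL\cdot\frac{(\gamma A)^LH^2\log K}{\epsilon^2}\ \le\ n\ \le\ CA^2L^4\cdot\frac{(\gamma A)^LH^2\log K}{\epsilon^2}.$$

Cheng et al. [4] leave open how to tune the horizon to the quality of the heuristic. In our setting this can be done at the cost of a constant factor.

**Corollary 4.5.** *Suppose $n\le A^H\log K$. Then*

$$\Psi_n(\Delta)\asymp H\min\left\{1,\ \sqrt{\frac{A\log K}{n}}+\frac{\Delta}{\max\{1,\log_A(n\Delta^2/\log K)\}}\right\}. \tag{4}$$

*Moreover, one learner that is not given $\Delta$ has expected loss at most $C\Psi_n(\Delta)$ for every $\Delta\in[0,H]$.*

Formula (4) has two regimes. While $\Delta\lesssim\sqrt{A\log K/n}$, the heuristic is as useful as $V^*$ itself. Beyond that point, more data reduces the effect of its error only logarithmically.

## 5 Related Work

**Short horizons with an approximate value function.** Ng [10] observed that an accurate shaping potential permits a smaller discount. Sun, Bagnell and Boots [5] give a loss bound of order $b_L$ for a policy that solves the $L$-step problem exactly at every state, so the form of our bias term is due to them. Their lower bound concerns the one-step greedy policy, whereas ours holds for every learner. Efroni et al. [6] study the reshaped MDP (1) and show that $h\mapsto\widetilde V^*$ is a contraction, which yields a bias linear in $1-\lambda$ for exact solutions. Lookahead has also been analyzed for online planning in known tabular MDPs [7].

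**Finite-sample guarantees with heuristics.** Geng et al. [8] extend the decomposition of [4] to offline RL with transition-dependent mixing, and prove a tabular upper bound. Ross and Bagnell [11] and Cheng, Kolobov and Agarwal [12] reduce learning with expert values to online learning, as we do. These works do not determine the optimal dependence on the error of the heuristic.

**Learning over a policy class.** Without a heuristic, exponential upper and lower bounds in the horizon are known [1, 2]. They have been refined through the spanning capacity of the class [3, 13]. Combination locks are the standard hard instances in this literature.

**Bandits with expert advice.** HEW combines EXP4 [9] with per-decision importance sampling [14]. Its thresholds adapt the idea of discarding low-probability actions, which has been used to obtain small-loss bounds [15, 16]. Summing variances along a trajectory follows the total-variance argument of [17]. The minimax regret for expert advice is known against adaptive adversaries [18]. Our lower bound needs a fixed MDP, and we prove it directly.

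## 6 Discussion and Limitations

We have shown that the bias-variance trade-off proposed in [4] describes the minimax loss, and we have computed both of its sides.

The finite-sample results need assumptions that the identity in [4] does not: finitely many actions, and a finite class containing an optimal policy. They are statistical results. HEW keeps one weight per policy, and its output continues to update those weights within an episode. We do not show that the fixed geometric reshaping (1) attains the minimax rate.

The lower bound is a worst case over large state spaces and heuristics with a given span error. Smaller losses are possible in tabular MDPs, and may be possible with the pessimistic heuristics of [4]. Finding the minimax rate for the latter is a natural next step.

## A Missing Proofs

The three lemmas about HEW used below are proved in Appendix B.

### A.1 Proof of Proposition 4.2

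Since $h(\bot)=0$, we have $G=\sum_{k\ge0}y_k-\sum_{k\ge1}h(s_{T_k})$. Adding and subtracting $\sum_ku_k$ gives the identity.

Under the hypothesis on $u_k$, we have $V^*(s_0)-u_0\le-\omega\beta$ and $h(s_{T_k})-u_k\le\Delta+\beta-\omega\beta$. Summing gives (3).

Now let $\pi$ be stationary, and cut independently with probability $1-\lambda$ after each nonterminal transition. The expected block return solves the Bellman equation of $\pi$ in (1), so it is the reshaped value $\widetilde V^\pi(s_{T_k})$. For bounded $f$,

$$\mathbb E\sum_{k\ge1}f(s_{T_k})=(1-\lambda)\sum_{t\ge1}\gamma^tf(d_t^\pi)=\frac{\gamma(1-\lambda)}{1-\gamma}\mathbb E_{s,a\sim d^\pi}\mathbb E_{s'|s,a}f(s').$$

Including the term $k=0$ gives $\lambda f(d_0)+\frac{1-\lambda}{1-\gamma}f(d^\pi)$. Taking $f=h-\widetilde V^*$ in the first formula and $f=\widetilde V^*-\widetilde V^\pi$ in the second recovers the bias and regret of [4].

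A block ends at a nonterminal state with probability $\omega=\gamma(1-\lambda)/(1-\gamma\lambda)$, so $N=1/(1-\omega)$. Optional stopping gives $\widetilde V^*\ge\widetilde V^{\pi^*}\ge V^*+\omega\beta$. Hence (3) gives $\mathrm{Bias}\le(N-1)\Delta=\gamma(1-\lambda)H\Delta$. ∎

### A.2 Proof of Proposition 4.3

Apply Proposition 4.2 to each episode. Let $u_k$ be the expected value of $y_k$ given the history before block $k$ and given that the draw is $\pi^*$.

*Bias.* Under $\pi^*$, the accumulated reward plus $V^*$ of the current state is a martingale. Optional stopping gives

$$u_k=V^*(s_{T_k})+\mathbb E\big[(h-V^*)(s_{T_{k+1}})\mid\text{history},\ \tilde\pi=\pi^*\big].$$

By Lemma B.1, the conditional probability that $s_{T_{k+1}}\ne\bot$ lies in $[\gamma^L,1]$. So (3) applies with $\omega=\gamma^L$ if $\beta\ge0$, and with $\omega=1$ if $\beta<0$. The same lemma gives

$$(N-1)\Delta\le(1+\kappa)b_L,\qquad N(1-\gamma^L)-1\le\kappa\gamma^L .$$

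This proves the bound on the bias.

*Regret.* Now let $k$ range over the blocks of all $m$ episodes. Since $|\delta_l|\le9H$ and $\sum_l1/\theta_l\le40A^L/\kappa$, we have $\eta|Y_k|\le1$. The final weight of $\pi^*$ is at most one, and $e^x\le1+x+x^2$ for $x\le1$. Therefore, on every sample path,

$$\eta\sum_kY_k(\pi^*)-\log K\le\sum_k\log\langle w_k,e^{\eta Y_k}\rangle\le\eta\sum_k\langle w_k,Y_k\rangle+\eta^2\sum_k\langle w_k,Y_k^2\rangle .$$

The terms are bounded and their number has finite mean, so we may take expectations. Lemmas B.2 and B.3 give

$$\mathbb E\sum_k(u_k-y_k)\le\frac{\log K}{\eta}+\frac{C\eta mH^2(\gamma A)^L}{\kappa}.$$

Substitute $\eta$ and divide by $m$. ∎

### A.3 Proof of Theorem 4.1, Part 1

**Reduction.** The claim is trivial if $b_L>H$. We may also assume $v_L\le\gamma^LH$, for the following reason.

If this fails, let $L'$ be the largest $l\in[1,L)$ with $v_l\le\gamma^lH$, or $0$ if there is none. Since $v_l$ is increasing, $v_L\ge v_{L'+1}>\gamma^{L'+1}H$. If $\gamma^{L'}\ge1/2$, then $v_L\ge0.45H$ and the claim is trivial. Otherwise $L'\ge1$, $b_{L'}\le2\gamma^{L'}H\le3v_L$ and $v_{L'}\le v_L$. The claim for $L'$ then implies the claim for $L$, with a larger $C$.

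It suffices to prove the bound $(1+193\kappa)b_L+Cv_L/\kappa$ for $\kappa\le1/64$, and then to rescale $\kappa$.

We have $HA^L\log K/n=v_L^2/(\gamma^LH)\le v_L$ and $H/\sqrt n\le v_L$. Put $\rho=C_0v_L/\kappa$ for a large universal $C_0$. Then, for $1\le m\le n$,

$$\text{(regret term of Proposition 4.3)}+2H/\sqrt m\ \le\ \rho n/m. \tag{5}$$

**The learner.** Start with $g=h-\inf h$, so that $0\le g\le2H$ and $|\beta(g)|\le H$. Let

$$R_*=\max\{32(\Delta+2b_L),\ C_1\rho\},$$

where $C_1$ is a large universal constant. For $R=H,H/2,H/4,\dots$, as long as $R\ge R_*$, perform the following stage.

1. Run HEW afresh with heuristic $g+R$ for $m_R=\lceil32n\rho/R\rceil$ episodes. Record the average $Z$ of $g(s_0)-G$ over these episodes.
2. Repeat step 1 independently. The number of runs is the least odd integer that is at least $16\log(R/\rho)$.
3. Clip the median of the recorded values to $[-R,R]$, and subtract it from $g$.

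Let $R_f$ be the first value of $R$ below $R_*$. Run HEW with $g+R_f$ for $\lceil n/2\rceil$ episodes, and return its output.

All shifts together are at most $2H$, so every heuristic used is bounded by $4H$. Since $n\rho\ge H$, we have $m_R\le33n\rho/R$. The stages therefore use at most

$$33n\sum_R\frac{16\log(R/\rho)+2}{R/\rho}$$

episodes. The ratios $R/\rho$ form a geometric sequence and are all at least $C_1$, so this is at most $n/2$ when $C_1$ is large enough.

**One stage.** Suppose $|\beta(g)|\le R$, so that $\beta(g+R)\in[0,2R]$. The difference $Z-\beta(g)$ is a number in $[0,\Delta]$ plus the average of $V^*(s_0)-G$.

Given the earlier episodes, $V^*(s_0)-G$ has a nonnegative mean, namely that episode's loss. Its second moment is at most $3H^2$. Split it into this mean and a martingale difference. Proposition 4.3 and (5) then give

$$\mathbb E|Z-\beta(g)|\le\Delta+2b_L+2\kappa R+\rho n/m_R\le3R/32 .$$

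By Markov's inequality, $|Z-\beta(g)|\le R/2$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this accurate with probability at most $(\rho/R)^2$. Clipping cannot increase its error. So, unless the stage fails, the new $g$ has $|\beta(g)|\le R/2$.

**The final run.** If no stage fails, the final offset lies in $[0,2R_*]$. Since $\gamma^L\Delta\le b_L$, its cost in Proposition 4.3 is at most

$$2\kappa\gamma^LR_*\le192\kappa b_L+2C_1\rho.$$

If the first failure occurs at scale $R$, the final offset has absolute value at most $3R$. Failures thus contribute at most $\sum_R3R(\rho/R)^2\le6\rho$ in expectation. The regret term is at most $2\rho$ by (5). The total is at most $(1+193\kappa)b_L+C\rho$. ∎

### A.4 Proof of Theorem 4.1, Part 2

**Construction.** Put $\ell=\max\{L-1,1\}$ and $q=1-\gamma^\ell$, and let $\alpha\in[0,1/2]$. For $k\ge0$, *window* $k$ consists of the times $k\ell,\dots,k\ell+L-1$. We define MDPs $\mathcal M_1,\dots,\mathcal M_K$ as follows.

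- At each time $t$, a fresh uniform vector $x_t\in\mathcal A^K$ is shown. Policy $\pi_j$ plays $x_t(j)$. A window *matches* $j$ if $a_t=x_t(j)$ at all of its times.
- The reward is the value of a lamp, which is initially $0$.
- In the transition after the last action of a window, with probability $q$, a sign $z\in\{\pm1\}$ is drawn and the lamp is set to $(1+z)/2$. Otherwise the lamp is unchanged. In $\mathcal M_j$, the sign has mean $\alpha$ if the window matches $j$, and mean $0$ if it does not.

The state records all vectors, actions and signs of the current episode, with their times. The state space is countable, and the MDPs differ only in the means of the signs.

**Values and heuristic.** Discounted to the time of the window's last action, a match increases the expected return by

$$\mu=\frac{q\alpha}2\sum_{i\ge0}(1-q)^i\gamma^{1+i\ell}(1-\gamma^\ell)H=\frac{q\alpha\gamma H}{2(1+\gamma^\ell)}.$$

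Let $V_0$ be the value function when $\alpha=0$, which does not depend on the policy. The value of any policy in $\mathcal M_j$ is $V_0$ plus $\mu$ times the expected discounted number of future matches with $j$. Hence $\pi_j$ is optimal at every state.

Let $h$ be $V_0$ plus $\mu$ times the discounted number of all windows not yet completed. This function does not depend on $j$. The difference $h-V^*$ comes only from unfinished windows that already contain a wrong action. There is at most one such window, and there is none if $L=1$. So $0\le h-V^*\le\mu$, and $h=V^*$ if $L=1$.

In expectation, an episode opens $1/q$ windows and completes $W=\gamma^{L-1}/q$ of them. The loss of a policy in $\mathcal M_j$ is therefore

$$\mu\big(W-\mathbb E[\text{number of completed windows matching }j]\big). \tag{6}$$

Put $\zeta=\kappa/4$. Choose the largest $\alpha$ that satisfies

$$\alpha\le\tfrac12,\qquad \alpha^2\le\frac{\zeta(A/\gamma)^L\log K}{8n},\qquad\text{and, if }L\ge2,\quad\mu\le\Delta. \tag{7}$$

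Then $h$ meets the condition of Section 2.2. We have $\mu W\ge\alpha\gamma^LH/4$, and $\Delta W=b_{L-1}$ for $L\ge2$. One of the constraints in (7) is tight, so

$$\mu W\ge\min\{\gamma^LH/8,\ \sqrt\kappa\,v_L/24,\ b_{L-1}\}. \tag{8}$$

**The posterior.** Draw $J$ uniformly, run the learner in $\mathcal M_J$, and run its output in an additional episode $n+1$. We condition on all internal randomness of the learner and of its output. At any moment, let

$$\Lambda(j)=\prod_{\text{signs }z\text{ seen so far}}\big(1+\alpha z\,\mathbf 1\{\text{the window of }z\text{ matches }j\}\big).$$

This is the likelihood ratio of $\mathcal M_j$ against the model with $\alpha=0$. The posterior of $J$ is $w(j)=\Lambda(j)/\sum_i\Lambda(i)$.

Put $\theta=\zeta^2A^{-2L}$. Let $\sigma$ be the first moment in the $n+1$ episodes at which $w(J)>\theta$, with $\sigma=\infty$ if there is none. A window *opens* just before its first vector is drawn, and after any sign from the preceding transition has been shown. Call it *early* if $\sigma$ has not occurred by then.

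**Step 1: early windows rarely match.** Condition on the observed history when a window opens. Draw its $L$ vectors in advance, and let $X(j)\in\mathcal A^L$ be the word that they prescribe for $\pi_j$. These words are independent and uniform, and they are independent of $J$.

At most one sign is shown between the opening and the last action of the window. Hence, given $X$ and $J=j$, the probability of completing the window with the word $\mathbf a$ is at most $(1+\alpha)Q(\mathbf a\mid X)$. Here $Q$ is the same probability when that sign is fair. It does not depend on $j$, and $\sum_{\mathbf a}Q(\mathbf a\mid X)=\gamma^{L-1}$.

Define $F_{\mathbf a}=\sum_{j:w(j)\le\theta}w(j)\mathbf 1\{X(j)=\mathbf a\}$, using the posterior at the opening. The probability that the window is early, is completed and matches $J$ is at most

$$\tfrac32\,\mathbb E\sum_{\mathbf a}Q(\mathbf a\mid X)F_{\mathbf a}\le\tfrac32\gamma^{L-1}\,\mathbb E\max_{\mathbf a}F_{\mathbf a}.$$

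Now $\mathbb EF_{\mathbf a}\le A^{-L}$, and $\sum_{\mathbf a}\mathrm{Var}(F_{\mathbf a})\le\sum_{j:w(j)\le\theta}w(j)^2\le\theta$. Therefore $\mathbb E\max_{\mathbf a}F_{\mathbf a}\le A^{-L}+\sqrt\theta$.

With $p=\frac32(1+\zeta)A^{-L}$, it follows that each episode contains at most $pW$ early matches in expectation.

**Step 2: $\sigma$ is usually infinite.** Let $\nu$ count the signs from windows matching $J$, up to and including the moment $\sigma$. All such windows are early. A completed window produces an observed sign with probability $\gamma q$. So the final count satisfies

$$\mathbb E\nu\le(n+1)pW\gamma q\le4n(\gamma/A)^L .$$

We use two nonnegative martingales of mean one, both stopped at $\sigma$.

- The first is $\Lambda(J)(1+\alpha^2)^{-\nu}$, with $\nu$ the running count. It is a martingale because $\mathbb E[1+\alpha z]=1+\alpha^2$ for a matching window.
- The second is $K/\sum_j\Lambda(j)$. It is the likelihood ratio of the model with $\alpha=0$ against the mixture, so it is a martingale for the observed history.

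By Ville's and Markov's inequalities, with probability at least $1-3\zeta$ both stay at most $1/\zeta$ and $\nu\le4n(\gamma/A)^L/\zeta$. On this event, (7) gives $\alpha^2\nu\le\frac12\log K$. So at all moments up to and including $\sigma$,

$$w(J)\le\frac{e^{\alpha^2\nu}}{\zeta^2K}\le\frac1{\zeta^2\sqrt K}\le\theta,$$

where the last step uses $K\ge\zeta^{-8}A^{4L}$. Hence $\Pr(\sigma<\infty)\le3\zeta$.

**Step 3: conclusion.** Termination is memoryless. So, given the history at $\sigma$, the expected number of completed windows of episode $n+1$ that open afterwards is at most $W$. That episode therefore contains at most $(p+3\zeta)W$ matches in expectation.

Since $p+3\zeta\le\frac32A^{-L}+\kappa$, equations (6) and (8) give the claimed bound on average over $J$. It thus holds for some $\mathcal M_j$. ∎

### A.5 Proof of Theorem 4.1, Part 3

The upper bound follows from part 1 with $\kappa=1$ and the trivial bound $H$.

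For the lower bound, put $\bar b_l=\min\{b_l,H\}$. Let $L\ge1$ be the least integer with $v_L\ge\bar b_L$, which exists because $v_l\to\infty$. Then $\Psi_n\le2v_L$, and minimality gives $\Psi_n\le2\bar b_{L-1}$. Considering separately whether $\gamma^{L-1}\ge1/2$ shows that $\bar b_{L-1}\le2\gamma^{L-1}H$.

Take $\kappa=1/8$ in part 2. The prefactor is at least $1/8$, and all three terms in the minimum are at least $c\Psi_n$.

It remains to check that $K\ge2^{40}A^{4L}$. This is immediate for $L=1$. For $L\ge2$, the inequality $v_{L-1}<H$ gives $(\gamma A)^{L-1}<n$. Since $\gamma A\ge A^{4/5}$, we obtain $A^{4L}\le A^4n^5$. ∎

### A.6 Proof of Corollary 4.4

We have $b_l=\Delta/(\gamma^{-l}-1)$. Thus $b_{L+1}<\epsilon\le b_L$, and $lb_l$ is nonincreasing in $l$.

For the upper bound, apply part 1 at horizon $l=L+2$ with $\kappa=1/(2l)$. Then $b_l\le(1-2\kappa)\epsilon$, so $(1+\kappa)b_l\le(1-\kappa)\epsilon$. It suffices that $Cv_l\le\kappa^2\epsilon$, which holds for the stated $n$.

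For the lower bound, apply part 2 with $\kappa=1/(8L)$. Since $A^L\ge2L$, the prefactor exceeds $(L-1)/L$. We check that each term of the minimum is at least $\epsilon L/(L-1)$.

- The monotonicity of $lb_l$ gives $b_{L-1}\ge\epsilon L/(L-1)$.
- Since $\gamma^L\ge\epsilon/(\epsilon+\Delta)$, we have $\gamma^LH/8\ge2\epsilon$.
- If $n\le c(\gamma A)^LH^2\log K/(L\epsilon^2)$, then $\sqrt\kappa\,v_L/24\ge2\epsilon$.

So $\mathcal R_n(\Delta)>\epsilon$ for all such $n$. ∎

### A.7 Proof of Corollary 4.5

Write $a=\sqrt{A\log K/n}$ and $\bar L=\max\{1,\log_A(n\Delta^2/\log K)\}$. We use the inequalities $\gamma^lH\Delta/l\le b_l\le H\Delta/l$.

*Upper bound in (4), valid for every $n$.* Take $L=\max\{1,\lfloor\bar L/2\rfloor\}$, which is at least $\bar L/4$. If $L=1$, then $v_L\le Ha$. Otherwise $A^{2L}\le n\Delta^2/\log K$, and so $v_L\le H\Delta A^{-L/2}\le2H\Delta/L$.

*Lower bound in (4).* The assumption on $n$ gives $\bar L\le H+2\log_2H\le2H$. For $l=\lceil\bar L\rceil$ we thus have $\gamma^l\ge c$. It follows that $b_l\gtrsim H\Delta/\bar L$ and $v_l\gtrsim H\Delta$. Every $L$ satisfies $b_L\ge b_l$ or $v_L\ge v_l$. Every $L$ also satisfies $v_L\ge v_1\gtrsim Ha$. This proves (4).

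*Adaptation.* For $i\ge1$, put $\Delta_i=2^ia$ and $n_i=\lfloor n/(4i^2)\rfloor$. For each $i$ with $\Delta_i\le H$ and $n_i\ge1$:

1. Run the learner of part 1 for $n_i$ episodes, with guess $\Delta_i$, $\kappa=1$ and the best horizon for that guess.
2. Estimate the value $V_i$ of its output by the average $\hat V_i$ of $n_i$ fresh returns.

Return the candidate that maximizes $\hat V_i-\phi_i$, where $\phi_i=i^4H/\sqrt n$. If there is no candidate, return any policy. This uses at most $n$ episodes.

Let $k$ be the least index with $\Delta_k\ge\Delta$, and put $\psi=H\Delta_k/(1+k/\log A)$. By (4), $\Psi_n(\Delta)\gtrsim\min\{H,\psi\}$. Also $\psi\gtrsim Ha2^k/k$.

If $\Delta_k>H$, then (4) and $\bar L\le2H$ give $\Psi_n\gtrsim H$. If $n_k=0$, then $\sqrt n<2k$ and $\psi\gtrsim H$. In both cases there is nothing to prove.

Otherwise $n_k\ge n/(8k^2)$. By the upper bound in (4), candidate $k$ has expected loss at most

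$$CH\Big(ka+\frac{\Delta_k}{\max\{1,\log_A(4^kA/(8k^2))\}}\Big)\lesssim\psi .$$

The selected candidate has value at least $\hat V_k-\phi_k-\sum_i(\hat V_i-V_i-\phi_i)_+$. We have $(x-\phi)_+\le x^2/(4\phi)$ and $\mathbb E(\hat V_i-V_i)^2\le16i^2H^2/n$. Selection therefore adds at most $(k^4+7)H/\sqrt n\lesssim\psi$ to the expected loss. ∎

## B Technical Lemmas

### B.1 Number of Blocks

**Lemma B.1.** *Given the past and the draw $\tilde\pi$, a block of HEW ends at a nonterminal state with probability at least $\gamma^L$. For any initial weights, the expected number of blocks in an episode satisfies*

$$N\le\frac{1+\kappa\gamma^L}{1-\gamma^L}.$$

*Proof.* Let $\tau'\le L$ be the length that the block would have without termination. The termination coins are independent of everything else, so the block ends at a nonterminal state with probability $\mathbb E\gamma^{\tau'}$. This also holds conditionally on $\tilde\pi$, which proves the first claim.

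Fix $l\le L$, and index the states of the block as $s_1,s_2,\dots$. Then

$$\Pr(\tau'=l-1)\le\sum_{a_1,\dots,a_l}\ \sum_{s_2,\dots,s_l}\ \prod_{i<l}P(s_{i+1}\mid s_i,a_i)\cdot p\,\mathbf 1\{p<\theta_l\}\le A^l\theta_l,$$

where $p=w\{\pi:\pi(s_i)=a_i\text{ for all }i\le l\}$.

Substitute $k=L-l+1$, and use $\gamma^{L-k}-\gamma^L\le\gamma^{L-k}(1-\gamma^L)$. This gives

$$\mathbb E\gamma^{\tau'}\le\gamma^L+\frac\kappa{10}\gamma^L(1-\gamma^L)\sum_{k\ge1}\gamma^{-k}(2/3)^{k-1}\le\gamma^L+\frac\kappa2\gamma^L(1-\gamma^L),$$

because the sum equals $1/(\gamma-2/3)<5$.

So each block is the last one with conditional probability at least $(1-\gamma^L)(1-\kappa\gamma^L/2)$. The bound on $N$ follows from $1/(1-x/2)\le1+x$ for $x\in[0,1]$. ∎

### B.2 Properties of the Block Estimator

**Lemma B.2.** *For a block that starts at $s$ and has return $y$,*

$$\langle w,Y\rangle=y-h(s),\qquad \mathbb E[Y(\pi)\mid\text{past}]=\mathbb E[y\mid\text{past},\tilde\pi=\pi]-h(s).$$

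*Proof.* Since $w(\Pi_l)=p_l$, we have $\langle w,Y\rangle=\sum_{l\le\tau}\delta_l=y-h(s)$.

For the second claim, fix a path of $l$ transitions whose actions agree with $\pi$ and which passes the first $l$ threshold tests. The path determines $\Pi_1,\dots,\Pi_l$. Its probability given $\tilde\pi=\pi$ is the product of its transition probabilities. Its unconditional probability is $p_l$ times that product. Thus

$$\mathbb E\big[\mathbf 1\{l\le\tau,\ \pi\in\Pi_l\}\,\delta_l/p_l\big]=\mathbb E\big[\mathbf 1\{l\le\tau\}\,\delta_l\mid\tilde\pi=\pi\big].$$

Sum over $l$. ∎

**Lemma B.3.** *If $|h|\le4H$ and $b_L\le H$, then in any one episode*

$$\mathbb E\sum_{\text{blocks}}\langle w,Y^2\rangle\le\frac{CH^2(\gamma A)^L}{\kappa}.$$

*Proof.* Within a block, put $D_l=\sum_{j=l}^\tau\delta_j$. The sets $\Pi_l$ are nested. Reading $1/p_0$ as $0$, we therefore have

$$\langle w,Y^2\rangle=\sum_{i,j\le\tau}\frac{\delta_i\delta_j}{p_{\min(i,j)}}=\sum_{l\le\tau}\Big(\frac1{p_l}-\frac1{p_{l-1}}\Big)D_l^2\le\sum_{l\le\tau}\frac{D_l^2}{\theta_l}. \tag{9}$$

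Fix $l$, and consider the blocks that play an $l$-th action. For the $i$-th such block, let $S_i$ be the time of that action and $S_i'$ the time at which the block ends. If there is no $i$-th such block, set both equal to the larger of $l-1$ and the termination time.

These are stopping times, for the filtration that includes at time $t$ all draws made before the transition to $s_{t+1}$. They satisfy $l-1\le S_1\le S_1'\le S_2\le\cdots$. With $e=h-V^*$, the value of $D_l$ in the $i$-th such block is

$$\sum_{S_i\le t<S_i'}r_t\ +\ \big(V^*(s_{S_i'})-V^*(s_{S_i})\big)\ +\ \big(e(s_{S_i'})-e(s_{S_i})\big).$$

We bound the expected sum over $i$ of the square of each part.

*Rewards.* The sum of squares is at most the square of the number of steps taken from time $l-1$ onwards. Its mean is at most $2H^2\gamma^{l-1}$.

*Optimal values.* Rewards are nonnegative, so the Bellman optimality equation makes $U_t=H-V^*(s_t)\in[0,H]$ a submartingale under every policy. Hence

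$$\mathbb E(U_{S_i'}-U_{S_i})^2=\mathbb E(U_{S_i'}^2-U_{S_i}^2)-2\,\mathbb E\big[U_{S_i}(U_{S_i'}-U_{S_i})\big]\le\mathbb E(U_{S_i'}^2-U_{S_i}^2).$$

The process $U_t^2$ is also a submartingale, so the sum over $i$ is at most $H^2-\mathbb EU_{l-1}^2$. This is at most $H^2\gamma^{l-1}$, because $U_{l-1}=H$ if the episode has already ended.

*Heuristic errors.* The expected number of these blocks is at most $N\gamma^{l-1}$. Each one that ends at a nonterminal state contributes at most $\Delta^2$. At most one ends at $\bot$. It exists with probability at most $\gamma^{l-1}$, and it contributes at most $(5H)^2$. Lemma B.1 gives $N\Delta\le\Delta+2b_L\le3H$. So this part is at most $28H^2\gamma^{l-1}$.

Combining the three parts gives $\mathbb E\sum_{\text{blocks}}D_l^2\le93H^2\gamma^{l-1}$. Finally, since $\gamma A\ge1.8$,

$$\sum_{l=1}^L\frac{\gamma^{l-1}}{\theta_l}=\frac{10(\gamma A)^L}{\kappa\gamma}\sum_{l=1}^L\Big(\frac3{2\gamma A}\Big)^{L-l}\le\frac{67(\gamma A)^L}{\kappa}.$$

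Substituting these bounds into (9) proves the lemma. ∎
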